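# When Is Hallucinated Optimism No-Regret? A Noise Dichotomy and Exact Rates for H-UCRL

Claude

*Autonomous unpublished manuscript*

## Abstract

H-UCRL (Curi, Berkenkamp and Krause, 2020) makes optimistic exploration tractable by letting the planner choose each transition inside a one-step confidence interval. Its regret bound contains the confidence width raised to the power of the horizon $N$, so the bound is vacuous for many Gaussian process (GP) models. We study when the algorithm itself fails, assuming exact planning, bounded noise and the standard information-based widths.

First, H-UCRL is no-regret for all Lipschitz kernels with information gain $o(\sqrt T)$ if and only if the noise has a density. The converse uses a constructed kernel, two action dimensions and the worst-case width.

Second, for Matérn kernels with $\nu>1$ and fixed $N\ge2$, we determine the worst-case regret up to constants for every ridge parameter in $[1,T]$. This covers widths computed from the algorithm's own data. With the usual ridge there is an exact critical horizon, from which on the regret is linear on one fixed system. The best ridge gives regret of order $T^{(\nu+2d)/(2\nu+2d)}$, where $d$ is the state-action dimension.

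Third, on every deterministic system confined to a smooth hypersurface, open-loop H-UCRL with such a Matérn model, the usual ridge, the worst-case width and an action penalty asymptotically stops acting after $\lceil 1+2\nu/d\rceil$ steps.

## 1 Introduction

Optimistic model-based reinforcement learning requires a joint search over policies and plausible dynamics. H-UCRL (Curi et al., 2020) turns this search into ordinary planning. It adds *hallucinated* controls that move the next state anywhere within $\beta_t\sigma_t$ of the predicted mean. After $T$ episodes of length $N$, its regret is $\mathcal O(L_\sigma^N\beta_T^N\sqrt{TN^3I_T})$, where $L_\sigma$ is the Lipschitz constant of $\sigma_t$ and $I_T$ measures model complexity.

The standard width $\beta_T$ grows with the information gain, which is polynomial in $T$ for Matérn kernels. The bound then says nothing about long horizons. Curi et al. (2020, Appendix H.2) point this out and expect the bound to be loose. We show that it can be improved by one specific factor and no further, and that the noise distribution decides whether a guarantee for all horizons exists.

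**Contributions** All results concern exact GP posteriors and exact planning.

- We characterize the bounded noise laws under which the familiar bandit condition $\gamma_T=o(\sqrt T)$ makes H-UCRL no-regret. With at least two action dimensions, they are exactly the absolutely continuous laws (Theorem 1).
- For Matérn kernels with $\nu>1$ and fixed $N\ge2$, we prove upper and lower bounds that match without logarithmic factors (Theorem 2). They yield the critical horizon and the best ridge. The lower bound does not assume that the width is large. We prove that H-UCRL collects the data that make it large.
- We show that failure is not confined to designed instances. With open-loop policies and the worst-case Matérn width, a single smooth constraint on a deterministic system makes H-UCRL give up all late actions, under any action penalty (Theorem 3).

**Related Work** For Gaussian noise, Kakade et al. (2020) avoid exponential dependence on the horizon through a change of measure. Sukhija et al. (2023) apply this idea to hallucinated planning, but retain $\beta_T^N$ for sub-Gaussian noise. The positive half of Theorem 1 extends their argument to arbitrary densities, and its main content is the converse. Chowdhury and Gopalan (2019) and Sukhija et al. (2025) avoid $\beta_T^N$ with different algorithms. A similar factor appears in causal Bayesian optimization (Sussex et al., 2023), where Yan et al. (2024) note that the upper bound stops being sublinear at large depth. We know of no published regret lower bound for H-UCRL.

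The closest lower bound is that of Wang and Zhang (2026) for GP-UCB with Matérn kernels. It treats prespecified widths in the bandit setting and shows a polynomial gap to the minimax rate. Our Lemmas 1 and 2 are variants of their local log-determinant and variance estimates, and the use of bump functions goes back to Scarlett et al. (2017). The sharp order of the Matérn information gain is due to Janz et al. (2026). We take the idea of enlarging the ridge from Whitehouse et al. (2023), who obtain the exponent of our Corollary 2 as an upper bound for bandits. Hu and Simchi-Levi (2026) show that the standard width cannot be reduced uniformly over kernels and adaptive designs.

## 2 Problem Statement and Background

States lie in $\mathbb R^p$ and actions in $\mathcal A=[0,1]^q$. We write $z=(s,a)$ and $d=p+q$, and use superscripts for coordinates. The system and the return are

$$s_{n+1}=f(s_n,a_n)+\omega_n,\qquad J(f,\pi)=\mathbb E\sum_{n=0}^N r(s_n,\pi_n(s_n)).$$

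We call a kernel $k$ *regular* if $k(z,z)\le1$ and $z\mapsto k(z,\cdot)$ is Lipschitz into its reproducing kernel Hilbert space.

**Assumption 1 (Instances).** Each coordinate of $f$ satisfies $\|f^i\|_k\le1$. The noise coordinates are i.i.d. with a known centered law $P$ on $[-1,1]$. The initial state $s_0$ is fixed in $\mathcal S=[-3,3]^p$. The known reward is 1-Lipschitz with values in $[-1,1]$. The class $\Pi$ consists of 1-Lipschitz policies, which may depend on the step.

True states therefore stay in $\mathcal S$. A *constant* policy plays one action throughout an episode.

### 2.1 Statistical Model

Each coordinate of $f$ is modeled by an independent zero-mean GP with a regular kernel and ridge $\lambda\ge1$. After $t$ episodes there are $Nt$ inputs $z_{n,\tau}$, with Gram matrix $K_t$, and

$$\mu^i_t(z)=k_t(z)^\top(K_t+\lambda I)^{-1}y^i,\qquad \sigma_t^2(z)=k(z,z)-k_t(z)^\top(K_t+\lambda I)^{-1}k_t(z).$$

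The *usual ridge* is the variance proxy of the noise, $\lambda=1$. For a list $X$ of inputs let $\Gamma(X)=\log\det(I+K_X/\lambda)$. We write $\Gamma_t$ for its value on the collected data and $\gamma_t$ for its maximum over $Nt$ points of $\mathcal S\times\mathcal A$.

**Assumption 2 (Admissible width).** The width $\beta_t$ is a function of the first $t$ episodes and satisfies

$$\sqrt{1+\Gamma_t/\lambda}\le\beta_t\le C_\beta\sqrt{1+\gamma_t/\lambda}.$$

The event $\mathcal E$ that $|f^i-\mu_t^i|\le\beta_t\sigma_t$ everywhere, for all $i$ and $t$, has probability at least $1-\delta$, where $\delta\le1/4$. The width is *worst-case* if also $\beta_t\ge\sqrt{1+\gamma_t/\lambda}$.

By Abbasi-Yadkori (2012) and a union bound over coordinates, the width $1+\sqrt{(\Gamma_t+2\log(p/\delta))/\lambda}$ gives $\mathbb P(\mathcal E)\ge1-\delta$, so it is admissible. For $\lambda=1$, so is the width of Curi et al. (2020, Appendix F.3). Replacing $\Gamma_t$ by $\gamma_t$ in either gives a worst-case width.

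### 2.2 Exploration Strategy

Let $\mathcal M_t$ be the set of maps $\mu_t+\beta_t\sigma_t\eta$ with $\eta$ measurable and valued in $[-1,1]^p$. H-UCRL plays

$$\pi_t\in\operatorname*{argmax}_{\pi\in\Pi}\tilde J_t(\pi),\qquad \tilde J_t(\pi)=\sup_{\tilde f\in\mathcal M_{t-1}}J(\tilde f,\pi).$$

As in the original analysis, maxima over $\Pi$ are assumed to exist. Our results hold for every tie-breaking rule, and whether or not $\eta$ may depend on the step.

The regret is $R_T=\sum_{t\le T}(\max_\pi J(f,\pi)-J(f,\pi_t))$. To disregard failures of calibration, we put $\bar R_T=\mathbb E[R_T\mathbf 1_{\mathcal E}]$ and call H-UCRL *no-regret* if $\bar R_T=o(T)$. By Markov's inequality, $R_T\le\bar R_T/\delta$ with probability at least $1-2\delta$.

## 3 Theoretical Analysis

Assumptions 1 and 2 are in force throughout.

### 3.1 The Role of the Noise

In bandits, the standard analysis gives sublinear regret when $\gamma_T=o(\sqrt T)$. Our first result says when this condition also suffices for hallucinated planning.

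**Theorem 1.** *Let $\lambda=1$ and $q\ge2$, and let $P$ be a centered law on $[-1,1]$. The following are equivalent.*

1. *$P$ is absolutely continuous.*
2. *H-UCRL is no-regret for every regular kernel with $\gamma_T=o(\sqrt T)$, every horizon, every instance with noise law $P$ and every admissible width.*

*If (1) fails, then (2) fails with $N=2$, $f=0$, constant policies and any worst-case width.*

The proof is in Appendix B. Under a density, a small shift changes the law of the next state only slightly. Under any other law, arbitrarily small shifts move a fixed amount of probability to places that the true system almost never visits. The model can remain uncertain there, and the planner can exploit this at the next step. The theorem covers deterministic systems, discrete noise, singular continuous noise, and a density mixed with any amount of these.

### 3.2 Matérn Models

From now on $k$ is a Matérn kernel on $\mathbb R^d$ with smoothness $\nu>1$ and $k(z,z)=1$. Define

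$$u=\frac T\lambda,\qquad \theta_m=\frac m{2\nu+m},\qquad g_m=u^{-\nu/(2\nu+m)},\qquad b=\sqrt{1+u^{\theta_d}/\lambda},$$

$$D=b^Ng_q+b^{N-1}g_d.$$

Here $b$ is the order of the largest admissible width, and $g_m$ is the uncertainty left by $T$ observations spread over $m$ dimensions. The first term of $D$ comes from the initial state, where only the action varies. The second comes from later states.

**Theorem 2.** *Let $N\ge2$, $T\ge2$ and $1\le\lambda\le T$. There are $c,C>0$, depending only on $k,p,q,N,\delta,C_\beta$, such that for every admissible width:*

*(a) Every instance satisfies $\bar R_T\le CT\min\{1,D\}$.*

*(b) There is an instance with $f=0$ and constant policies on which, with probability at least $1-2\delta$, the event $\mathcal E$ holds and $R_T\ge cT\min\{1,D\}$.*

The proof is in Appendix C. The noise in (b) has an isolated atom, next to which each planning step multiplies a hallucinated displacement by order $\beta_t$. The difficulty is that a data-dependent width could stay small. We show that episodes with little regret occur at inputs of nearly maximal uncertainty, and that many such episodes force the width up to order $b$.

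**Corollary 1 (Critical horizon).** *For $\lambda=1$ and fixed $N\ge2$, the supremum of $\bar R_T$ over instances has order*

$$\min\Big\{T,\ T^{\frac{\nu+q}{2\nu+q}+\frac{Nd}{2(2\nu+d)}}\Big\}.$$

*H-UCRL is no-regret on all instances if and only if*

$$N<N_*:=\frac{2\nu(2\nu+d)}{d(2\nu+q)}.$$

*If $N\ge N_*$, there is one instance on which, with probability at least $1-2\delta$, $R_T\ge cT$ for all $T\ge2$.*

With the sharp information gain inserted, the bound of Curi et al. has order $T^{1/2+(N+1)\theta_d/2}$. Apart from truncation at $T$, it can therefore be improved by exactly the factor $T^{(\theta_d-\theta_q)/2}$, which does not depend on $N$. For two states, one action and $\nu=5/2$, we have $N_*=20/9$, so three steps already allow linear regret.

**Richer policies** Feedback does not prevent the failure.

**Proposition 1.** *Let $\lambda=1$, and let $\Pi$ be any class of 1-Lipschitz policies that contains the constant ones. Suppose that $N\ge1+2\nu/p$, or that the width is worst-case and $N\ge\max\{2,N_*\}$. Then there is an instance with this $\Pi$ on which, with probability at least $1-2\delta$, $R_T\ge cT$ for all $T\ge2$.*

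**The best ridge** A larger ridge keeps the width bounded, at the cost of slower learning. Theorem 2 settles this trade-off.

**Corollary 2.** *For fixed $N\ge2$, the smallest worst-case value of $\bar R_T$ over $\lambda\in[1,T]$ has order $T^{(\nu+2d)/(2\nu+2d)}$. This order is attained at $\lambda=T^{d/(2\nu+2d)}$.*

When $T$ is known, changing this one parameter thus gives sublinear regret at every fixed horizon and for every noise law in Assumption 1.

### 3.3 Systems with a Constraint

Action penalties are a main motivation for H-UCRL, because they can stop a greedy agent from acting. On a broad class of systems, they do the same to H-UCRL.

**Theorem 3.** *Use the Matérn model with $\lambda=1$ and a worst-case width, and let $N\ge n_0:=\lceil1+2\nu/d\rceil$. Consider any instance with these properties:*

- *The noise is zero, and $\Pi$ is the set of all open-loop action sequences.*
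- *The reward is $r_{\rm state}(s)-\rho\,c_{\rm act}(a)$, where $\rho>0$ and $c_{\rm act}(0)=0<c_{\rm act}(a)$ for $a\ne0$.*
- *Some $G\in C^\infty(\mathbb R^p)$, with $\nabla G\neq0$ on $\{G=0\}$, vanishes at $s_0$ and at all reachable states.*

*Then $a_{n,t}\to0$ as $t\to\infty$, for every $n_0\le n\le N$. Consequently,*

$$\liminf_{T\to\infty}\frac{R_T}T\ \ge\ \max_{a_0,\dots,a_N}J(f,a)-\max_{a:\ a_{n_0}=\dots=a_N=0}J(f,a).$$

The proof is in Appendix D. The planner leaves the hypersurface in $n_0$ steps at negligible cost. It can then hallucinate any state it likes, so it has no reason to pay for real actions.

A conserved quantity, a state containing both the sine and cosine of an angle, or one constant sensor reading supplies the constraint. For example, take $s_0=0$ and $f(s,a)=(\alpha a,0)$ on $\mathcal S\times\mathcal A$, with small $\alpha>0$. Let $r=\frac12\operatorname{clip}(s^1,-1,1)-\alpha a/4$. Asymptotically, H-UCRL loses at least $(N-n_0)\alpha/4$ per episode, out of an optimal return of $N\alpha/4$.

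## 4 Conclusions

Calibrated one-step intervals that shrink on the visited states do not by themselves make hallucinated planning no-regret. Under the bandit condition on the information gain, a noise density is exactly what is needed. For Matérn models, a larger ridge also suffices, and we have found the best rate it can give.

Our lower bounds concern H-UCRL and are not minimax bounds. The constants in Theorem 2 may be exponential in $N$. We do not treat heuristic constant widths at the usual ridge, approximate planners, or replanning within an episode.

# Appendix

Appendix A collects facts about GPs. Appendices B, C and D prove the results of Sections 3.1, 3.2 and 3.3. We write $\mathbb E_t$ for expectation given the history up to and including the choice of $\pi_t$. Unnumbered constants $c,C$ may change between lines.

## A Background on Gaussian Processes

We use two standard identities for the posterior given $X=(x_1,\dots,x_n)$:

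$$\sigma_X^2(z)=\sup_{g\ne0}\frac{g(z)^2}{\|g\|_k^2+\lambda^{-1}\sum_lg(x_l)^2},\tag{1}$$

$$\Gamma(X)=\sum_l\log\big(1+\sigma^2_{x_1,\dots,x_{l-1}}(x_l)/\lambda\big).\tag{2}$$

By (1), $\sigma_X$ is at most one, decreases when data are added, and is Lipschitz uniformly in $X$ and $\lambda$. Since $y\le2\log(1+y)$ on $[0,1]$, any set $U$ of episodes and any step $n<N$ satisfy

$$\sum_{t\in U}\sigma_{t-1}^2(z_{n,t})\le2\lambda\,\Gamma\big((z_{n,t})_{t\in U}\big).\tag{3}$$

The Matérn kernel has spectral density $\varrho(\xi)\asymp(1+\|\xi\|^2)^{-\nu-d/2}$, and $\|g\|_k^2\asymp\int|\hat g|^2/\varrho$. For $\nu>1$ the density has a finite second moment, so the kernel is regular. The next two lemmas concern this kernel.

**Lemma 1.** *If $X$ consists of $n$ points in an $m$-dimensional cube of side $w\le6$, then*

$$\Gamma(X)\le C\log(1+n/\lambda)+C(nw^{2\nu}/\lambda)^{\theta_m}.$$

*Proof.* Represent $z$ by the feature $\xi\mapsto e^{i\xi\cdot z}$ in $L^2(\varrho)$. On a cube of side $h$ with center $z'$, approximate this feature by

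$$\mathbf 1_{\{\|\xi\|\le1/h\}}\,e^{i\xi\cdot z'}\sum_{j<j_0}\frac{(i\xi\cdot(z-z'))^j}{j!},\qquad j_0=\lfloor\nu\rfloor+1.$$

As $z$ varies, these approximations lie in a space of dimension at most $d_0=d_0(\nu,d)$. Since $\varrho(\xi)\le C\|\xi\|^{-2\nu-d}$ and $j_0>\nu$, the squared error is at most

$$\int_{\|\xi\|>1/h}\varrho+C\int_{\|\xi\|\le1/h}(h\|\xi\|)^{2j_0}\varrho\le Ch^{2\nu}.$$

Divide the given cube into $l^m$ equal cubes. All features are then within $C(w/l)^\nu$ of a space of dimension $d_0l^m$. Hence the decreasing eigenvalues $\alpha_i$ of $K_X$ satisfy $\sum_{i>d_0l^m}\alpha_i\le Cn(w/l)^{2\nu}$.

For $i\ge2d_0$, take the largest $l$ with $2d_0l^m\le i$. This gives $\alpha_i\le Cnw^{2\nu}i^{-1/\theta_m}$. Bound the first $2d_0$ eigenvalues by $n$, and sum the rest using $\int_0^\infty\log(1+Ax^{-1/\theta_m})\,dx=CA^{\theta_m}$. ∎

In particular, $\gamma_T\le Cu^{\theta_d}$, and $\beta_t\le Cb$ for $t\le T$. Put $h_m=u^{-1/(2\nu+m)}\le1$, so that

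$$g_m=h_m^\nu,\qquad Th_m^m=\lambda h_m^{-2\nu},\qquad Tg_m^2=\lambda u^{\theta_m}.$$

In counting arguments, distances are in the maximum norm.

**Lemma 2.** *If at most $MTh_m^m$ points of $X$ lie within $h_m$ of $z$, then $\sigma_X(z)\ge c(M)g_m$. Moreover, $\gamma_T\ge cT^{\theta_d}$ for $\lambda=1$.*

*Proof.* Fix a smooth $\psi$ supported in $[-1,1]^d$, with $0\le\psi\le1=\psi(0)$. By Fourier scaling, $g=\psi((\cdot-z)/h_m)$ has $\|g\|_k^2\le Ch_m^{-2\nu}$. The denominator in (1) is then at most $(C+M)h_m^{-2\nu}$, which proves the first claim.

Given at most $T$ points, averaging over $[0,1]^d$ yields a $z$ with at most $2^dTh_d^d$ of them within $h_d$. Select $T$ such points in succession. By (2), their information is at least $cTg_d^2=cT^{\theta_d}$. ∎

## B Proof of the Noise Dichotomy

### B.1 Absolutely Continuous Noise

Let $v(x)$ be the largest total variation distance between $P^{\otimes p}$ and a translate of it by a vector of maximum norm at most $x$. Translation is continuous in $L^1$, so $v(x)\to0$ as $x\to0$.

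On $\mathcal E$, every $\tilde f\in\mathcal M_{t-1}$ is within $2\beta_{t-1}\sigma_{t-1}$ of $f$ in each coordinate. Couple the two systems under $\pi_t$ by a maximal coupling at each step, until they first differ. Their returns differ by at most $2N$. Since $f\in\mathcal M_{t-1}$, the regret of episode $t$ is at most

$$\tilde J_t(\pi_t)-J(f,\pi_t)\le2N\sum_{n<N}\mathbb E_t\,v\big(2\beta_{t-1}\sigma_{t-1}(z_{n,t})\big).$$

For every $x>0$ we have $v(y)\le v(x)+y^2/x^2$. With (3), this gives

$$\bar R_T\le2N^2Tv(x)+16N^2C_\beta^2(1+\gamma_T)\gamma_T/x^2.$$

The last term is $o(T)$. Divide by $T$, let $T\to\infty$, and then let $x\to0$. ∎

### B.2 All Other Noise Laws

If $P$ is not absolutely continuous, inner regularity gives a compact Lebesgue-null set $Z\subset[-1,1]$ with $m_0:=P(Z)>0$. By Fubini's theorem, $P(Z+x)=0$ for almost every $x$.

**The kernel** For each $j\ge1$, put $\epsilon_j=4^{-j-2}$ and make the following choices in order.

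1. Choose $x_j\in(0,1/4]$ so that $Z_j=(Z+x_j)\cup(Z-x_j)$ is $P$-null and $\epsilon_j\log(1+x_j^{-2})\ge225$.
2. Choose $v_j\in(0,1/4]$ so that the $v_j$-neighborhood of $Z_j$ has $P$-measure at most $2^{-j}x_j^2$. This is possible because $Z_j$ is compact.
3. Take a square of side $2^{-j-1}$ in $[1/2,1]\times[0,1]$, with interiors disjoint for different $j$. Divide it into $M_j$ square cells of side $2w_j$, where $w_j\le v_j$. Then $M_jw_j^2=\epsilon_j$.

Let $\tau_{j,i}(a)$ be the distance from $(a^1,a^2)$ to the complement of cell $i$ at level $j$. Define

$$\zeta_j(s)=x_j(1-|s^1-3|)_++\big(1-\operatorname{dist}(s^1,Z_j)/v_j\big)_+,$$

$$\psi_{j,i}(s,a)=\tau_{j,i}(a)\zeta_j(s),\qquad k(z,z')=\sum_{j,i}\psi_{j,i}(z)\psi_{j,i}(z').$$

The two terms of $\zeta_j$ have disjoint supports. Each feature is thus at most $w_j$, and it is $\sqrt2$-Lipschitz because $w_j\le v_j$. At most one feature is nonzero at any input, so $k$ is regular.

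The posterior splits into scalar regressions. Let $A_{j,i}$ be the sum of $\psi_{j,i}^2$ over the data. Then $\Gamma=\sum_{j,i}\log(1+A_{j,i})$, and $\sigma=\psi_{j,i}/\sqrt{1+A_{j,i}}$ for actions in cell $(j,i)$.

Take $N=2$. By concavity,

$$\gamma_T\le\sum_jM_j\log(1+2Tw_j^2/M_j).$$

Term $j$ is $o(\sqrt T)$. It is also at most $\sqrt{2T\epsilon_j}$, because $\log(1+y)\le\sqrt y$. Dominated convergence gives $\gamma_T=o(\sqrt T)$.

Let $T_j=M_j\lceil(w_jx_j)^{-2}\rceil$. Distributing $T_j$ inputs equally over the level-$j$ cell centers, with $s^1\in Z_j$, shows that

$$\gamma_{T_j}\ge M_j\log(1+x_j^{-2}).\tag{4}$$

**The instance** Take $f=0$, $s_0=(3,0,\dots,0)$, constant policies, and

$$r(s,a)=\tfrac12\operatorname{clip}(|s^1|-3,0,1)-\tfrac{m_0}{12}\min\{1,2a^1\}.$$

The first term vanishes on true trajectories, so every action with $a^1\ge1/2$ has regret $m_0/4$. For $a^1\le1/2$ all features vanish, so $\mu_t=\sigma_t=0$ and the optimistic value is at most zero.

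**The regret** By Markov's inequality, with probability at least $1-2^{-j}$, at most $2T_jx_j^2$ of the first $2T_j$ episodes have $s_1^1$ in the $v_j$-neighborhood of $Z_j$. On this event, after $2T_j$ episodes,

$$\sum_iA_{j,i}\le4T_jw_j^2x_j^2\le8M_j.$$

Some cell therefore has $A_{j,i}\le8$. Let $a$ be an action at its center. For a worst-case width and $T_j<t\le2T_j$, (4) gives

$$\beta_{t-1}\sigma_{t-1}(s,a)\ge\tfrac13\sqrt{\epsilon_j\log(1+x_j^{-2})}\;\zeta_j(s)\ge5\zeta_j(s).$$

On $\mathcal E$ each confidence interval contains zero. The interval at $(s_0,a)$ thus contains $x_j$ or $-x_j$. Choosing that value puts $\tilde s_1^1$ in $Z_j$ with probability at least $m_0$. There the interval contains $5$ or $-5$, and choosing that value gives $|\tilde s_2^1|\ge4$.

Hence $\tilde J_t(a)\ge m_0/2-m_0/4>0$, and H-UCRL must play an action with $a^1>1/2$. It follows that $\bar R_{2T_j}\ge(1-\delta-2^{-j})\,m_0T_j/4$ for all $j$. This proves Theorem 1. ∎

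## C Regret Bounds for the Matérn Model

### C.1 Upper Bound

We use the coupling of Curi et al. (2020, Lemma 4), but keep the first step separate. Work on $\mathcal E$ and abbreviate $\beta=\beta_{t-1}\ge1$ and $\sigma=\sigma_{t-1}$. Run a policy under $f$ and under $\tilde f\in\mathcal M_{t-1}$ with the same noise, and let $e_n=\|\tilde s_n-s_n\|$. The Lipschitz properties of $f$, $\sigma$ and the policy give

$$e_{n+1}\le\|\tilde f(\tilde z_n)-f(\tilde z_n)\|+\|f(\tilde z_n)-f(z_n)\|\le C\beta\big(\sigma(z_n)+e_n\big).$$

Since $e_0=0$,

$$\sum_{n\le N}\mathbb E_te_n\le C\Big(\beta^N\sigma(z_0)+\beta^{N-1}\sum_{n=1}^{N-1}\mathbb E_t\sigma(z_n)\Big).\tag{5}$$

By optimism and the Lipschitz property of the reward, the right side for $\pi_t$ bounds the regret of episode $t$ up to a constant.

The inputs $z_{0,t}$ lie in a $q$-dimensional cube. Cauchy–Schwarz, (3) and Lemma 1 therefore give $\sum_t\sigma_{t-1}(z_{0,t})\le CTg_q$. In the same way, $\sum_t\sigma_{t-1}(z_{n,t})\le CTg_d$ for $n\ge1$. Since $\beta_{t-1}\le Cb$, taking expectations yields $\bar R_T\le CTD$. Also $R_T\le2(N+1)T$, which proves Theorem 2(a). ∎

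### C.2 The Hard Instance

Let $f=0$ and $s_0=0$. A noise coordinate is zero with probability $1/2$, and is otherwise uniform on $[-1,-1/2]\cup[1/2,1]$. For a parameter $\kappa\in(0,1/4]$, define

$$\Lambda(s)=\big(\kappa-\big|\|s\|-\kappa\big|\big)_+,\qquad\chi(a)=\operatorname{clip}(3a^1-1,0,1).$$

The function $\Lambda$ is 1-Lipschitz, vanishes on all true states, and equals $\|s\|$ for $\|s\|\le\kappa$. The sets $\mathcal A_i=\{\chi=i\}$, for $i=0,1$, each have volume $1/3$. For the constant policy $a$, define the hallucinated gain

$$V_t(a)=\sup_{\tilde f\in\mathcal M_{t-1}}\mathbb E\sum_{n=1}^N\Lambda(\tilde s_n)\le N\kappa,$$

and let $D_t=\beta_{t-1}^Ng_q+\beta_{t-1}^{N-1}g_d$.

Call an action $a$ *$(h,M)$-light* if at most $MTh^q$ of the $NT$ inputs of the run have their action within $h$ of $a$. Lightness depends on the whole run, but we use it only in pathwise inequalities.

**Lemma 3.** *For any sequence of policies and every $t\le T$, the function $\sigma=\sigma_{t-1}$ has the following properties.*

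1. *$\sigma((x,0,\dots,0),a)\ge c|x|$ for $|x|\le1/4$ and all $a$.*
2. *If $a$ is $(h_q,M)$-light, then $\sigma(0,a)\ge c(M)g_q$.*
3. *If $a$ is $(h_d,M)$-light, then $\sigma(s,a)\ge c(M)g_d$ on a subset of $[1/2,1]^p$ of $P^{\otimes p}$-measure at least $4^{-p}/2$.*

*Proof.* For the first claim, take a smooth function with compact support in $\{|s^1|<1/2\}$ that equals one on $[-1/4,1/4]^p\times\mathcal A$. Its product with $s^1$ vanishes on all data. Insert this product in (1).

The second claim follows from Lemma 2.

For the third, draw $s$ uniformly from $[1/2,1]^p$. The expected number of inputs within $h_d$ of $(s,a)$ is at most $MTh_d^q(4h_d)^p$. With probability at least $1/2$, the number is at most twice this bound, and Lemma 2 applies. The noise is uniform on this cube and gives it mass $4^{-p}$. ∎

**Lemma 4.** *There is $c_1\in(0,1]$, independent of $\kappa$, such that on $\mathcal E$, for all $t\le T$ and $i\in\{0,1\}$,*

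$$\sup_{a\in\mathcal A_i}V_t(a)\ge c_1\min\{\kappa,D_t\}.$$

*Proof.* Drop the episode index. Let $\tilde f$ have first coordinate $\pm\min\{\kappa,\beta\sigma(z)\}$, with the sign of $\mu^1(z)$ (positive at zero), and all other coordinates zero. Since $|\mu^l|\le\beta\sigma$ for each coordinate $l$ on $\mathcal E$, we have $\tilde f\in\mathcal M$.

Suppose that $\omega_j=\dots=\omega_{N-1}=0$. Then $\|\tilde s_{j+1}\|=\min\{\kappa,\beta\sigma(\tilde z_j)\}$. For $n>j$, Lemma 3(1) gives $\kappa\ge\|\tilde s_{n+1}\|\ge\min\{\kappa,c\beta\|\tilde s_n\|\}$. As $\beta\ge1$,

$$\Lambda(\tilde s_N)\ge c\min\{\kappa,\beta^{N-j}\sigma(\tilde z_j)\}.\tag{6}$$

This noise event has probability at least $2^{-pN}$ and is independent of $\tilde z_j$.

By averaging, $\mathcal A_i$ contains an $(h,3\cdot2^qN)$-light action for every $h$. For $h=h_q$, (6) with $j=0$ and Lemma 3(2) give a gain of at least $c\min\{\kappa,\beta^Ng_q\}$.

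For $h=h_d$, redefine $\tilde f$ to vanish at $s=0$, so that $\tilde s_1=\omega_0$. If $\omega_0$ lies in the set of Lemma 3(3), all later states in the argument are nonzero, and (6) holds with $j=1$. The gain is at least $c\min\{\kappa,\beta^{N-1}g_d\}$. The larger of the two gains proves the claim. ∎

We now set

$$r(s,a)=(\epsilon+\chi(a))\Lambda(s)-\Delta\chi(a),\qquad\epsilon=\frac{c_1}{4N},\qquad\Delta=\frac{c_1\kappa}{4(N+1)}.$$

This reward is 2-Lipschitz. Halving it meets Assumption 1 and changes none of the algorithm's choices, so we omit that factor. The constant policy $a$ has regret $(N+1)\Delta\chi(a)$ and optimistic value

$$\tilde J_t(a)=(\epsilon+\chi(a))V_t(a)-(N+1)\Delta\chi(a).$$

### C.3 Lower Bound

Let $\Pi$ be the constant policies, let $a_t$ be the action of episode $t$, and work on $\mathcal E$. Call episode $t$ *saturated* if $D_t\ge\kappa$. No constant below depends on $\kappa$, which we fix in Step 4.

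**Step 1: Saturated episodes incur regret.** Lemma 4 for $\mathcal A_1$ gives

$$\tfrac34c_1\kappa\le\tilde J_t(a_t)\le(\epsilon+\chi(a_t))N\kappa.$$

Hence $\chi(a_t)\ge c_1/(2N)$, and the regret is at least $c_1^2\kappa/(8N)$.

**Step 2: The other episodes visit uncertain inputs.** If $D_t<\kappa$, Lemma 4 for $\mathcal A_0$ gives $2V_t(a_t)\ge\tilde J_t(a_t)\ge\epsilon c_1D_t$.

On the other hand, $V_t(a_t)$ is at most the right side of (5), because $\Lambda$ is 1-Lipschitz and vanishes on true states. Every true state after $s_0$ has law $P^{\otimes p}$. So, for some $c_2>0$, at least one of the following holds:

$$\text{(I)}\quad\sigma_{t-1}(0,a_t)\ge c_2g_q,\qquad\qquad\text{(II)}\quad\mathbb E_t\,\sigma_{t-1}(z_{1,t})\ge c_2g_d.$$

**Step 3: Episodes of type (I) spread their actions.** Partition $\mathcal A$ into equal cubes with side in $[h_d/2,h_d]$. Suppose that one cube contains the actions of $xTh_d^q$ episodes of type (I). Apply (3) and Lemma 1 to their initial inputs. With $Y=h_d^qu^{\theta_q}$, this gives

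$$c_2^2\,xY\le C\log(1+u)+Cx^{\theta_q}Y.$$

Since $d>q$, the quantity $Y$ is a positive power of $u\ge1$, and so $\log(1+u)\le CY$. Since $\theta_q<1$, it follows that $x\le C_3$ for a constant $C_3$.

Put $M=4\cdot6^qNC_3$, and call a cube *heavy* if it contains an action that is not $(h_d,M)$-light. More than $MTh_d^q$ recorded actions lie within $h_d$ of a heavy cube. Each of the $NT$ recorded actions lies within $h_d$ of at most $6^q$ cubes. There are thus at most $6^qN/(Mh_d^q)$ heavy cubes, and together they account for at most $T/4$ episodes of type (I).

Let $X_t=\sigma_{t-1}^2(z_{1,t})$. Use Lemma 3(3) for the remaining episodes of type (I), and Jensen's inequality for those of type (II). All but at most $T/4$ of the unsaturated episodes then satisfy

$$\mathbb E_tX_t\ge cg_d^2.\tag{7}$$

**Step 4: Spread actions enlarge the width.** Since $X_t\in[0,1]$, we have $\mathbb E_te^{-X_t}\le e^{-\mathbb E_tX_t/2}$. Thus $\exp\sum_{t\le\tau}(\mathbb E_tX_t/2-X_t)$ is a nonnegative supermartingale. By Ville's inequality and (3), with probability at least $1-\delta$,

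$$2\lambda\Gamma_\tau\ge\tfrac12\sum_{t\le\tau}\mathbb E_tX_t-\log(1/\delta)\qquad\text{for all }\tau.\tag{8}$$

Assume (8), and suppose that at least $T/2$ unsaturated episodes have occurred by time $\tau\le T$. At least $T/4$ of them satisfy (7), so $\Gamma_\tau+\log(1/\delta)\ge cu^{\theta_d}$. Because $\lambda\ge1$,

$$(1+\log(1/\delta))\,\beta_\tau^2\ge1+\frac{\Gamma_\tau+\log(1/\delta)}\lambda\ge1+\frac{cu^{\theta_d}}\lambda.$$

Hence $\beta_\tau\ge c_4b$ for a constant $c_4\in(0,1]$, and $D_{\tau+1}\ge c_4^ND$. Now choose

$$\kappa=\tfrac14c_4^N\min\{1,D\}.$$

Once $\lceil T/2\rceil$ unsaturated episodes have occurred, every later episode up to $T$ is saturated. At least $\lfloor T/2\rfloor$ episodes are therefore saturated, and Step 1 proves Theorem 2(b). ∎

### C.4 Consequences

*Proof of Corollary 1.* For $\lambda=1$ we have $T^{\theta_d/2}\le b\le\sqrt2\,T^{\theta_d/2}$ and $g_d/b\le T^{-1/2}\le g_q$. Therefore $D\asymp T^{N\theta_d/2-\nu/(2\nu+q)}$, and the exponent is negative exactly when $N<N_*$.

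If $N\ge N_*$, then $D\ge1$ for all $T$. So $\kappa$, and with it the instance, does not depend on $T$. Neither do the events $\mathcal E$ and (8). The lower bound thus holds for all $T\ge2$ simultaneously. ∎

*Proof of Corollary 2.* At $\lambda_*=T^{d/(2\nu+2d)}$ we have $b=\sqrt2$ and $g_q\le g_d=T^{-\nu/(2\nu+2d)}$. For every $\lambda$,

$$D\ge bg_d\ge\max\{g_d,\ u^{\theta_d}/\sqrt T\}.$$

The first entry increases with $\lambda$, the second decreases, and they agree at $\lambda_*$. ∎

*Proof of Proposition 1.* Use the instance of Appendix C.2 with the class $\Pi$. Lemma 4 and (8) hold for any sequence of policies. Work on $\mathcal E$ and (8), and fix $T\ge2$.

For $s$ uniform on $[1/2,1]^p$, the expected number of recorded states within $h_p$ of $s$ is at most $NT(4h_p)^p$. As in Lemma 3(3), this gives $\mathbb E_tX_t\ge cg_p^2$ for all $t\le T$, whatever the policy. By (8), $\beta_{t-1}^2\ge cT^{\theta_p}$ for $\lceil T/2\rceil<t\le T$.

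If $N\ge1+2\nu/p=1/\theta_p$, these episodes have $D_t\ge\beta_{t-1}^NT^{-1/2}\ge c_5$, for a constant $c_5>0$. Under the alternative hypothesis, Lemma 2 gives $\beta_{t-1}^2\ge cT^{\theta_d}$, and $D_t\ge c_5$ follows from $N\ge N_*$.

Take $\kappa=\min\{c_5,c_1/(24N)\}$, so that all these episodes are saturated. Recall that $\Lambda$ vanishes for $\|s\|\ge2\kappa$ and that $\chi$ is 3-Lipschitz. Comparing $\pi_t$ with the constant policies in $\mathcal A_1$ gives

$$\tfrac34c_1\kappa\le\tilde J_t(\pi_t)\le\kappa\sum_{n=1}^N\big(\epsilon+\chi(\pi_{t,n}(0))+6\kappa\big).$$

Thus $\sum_n\chi(\pi_{t,n}(0))\ge c_1/4$. Each true state $s_n$ with $n\ge1$ is zero with probability $2^{-p}$, so each of these episodes has regret at least $2^{-p}\Delta c_1/4$. ∎

## D Proof for Systems with a Constraint

Here constants may depend on the instance. Fix an episode $t$, drop the index $t-1$, and write $\mathcal B(z)=\mu(z)+\beta\sigma(z)[-1,1]^p$. Lemma 2 and the definition of $n_0$ give $\beta^{n_0}\ge c\sqrt t$.

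The observations are noiseless, so comparing the ridge objective at $\mu^i$ and at $f^i$ gives $\|\mu^i\|_k\le1$. Thus $\mu$ is bounded and Lipschitz uniformly in $t$.

Let $\mathcal K=[-4,4]^p$. Define $\ell(s)=\min\{1,|G(s)|\}$ on $\mathcal K$, and $\ell(s)=1$ elsewhere.

**Lemma 5.** *We have $\sigma(s,a)\ge c\,\ell(s)$ for all $s$ and $a$. Every cube of side $x\le1$ contains a nonempty open set on which $\ell\ge cx$.*

*Proof.* For $s\in\mathcal K$, insert in (1) the product of $G$ with a smooth cutoff that equals one on $\mathcal K\times\mathcal A$. For $s\notin\mathcal K$, insert a bump of radius one centered at $(s,a)$. Both functions vanish on the data, which proves the first claim.

The second claim is immediate unless the cube lies in $\mathcal K$. On $\mathcal K$, compactness gives $|G|+\|\nabla G\|\ge c_0>0$. Let $y$ be the center of the cube and let $c'<1/2$. For a suitably signed unit vector $v$ along $\nabla G(y)$ (any unit vector if the gradient vanishes), Taylor's theorem gives

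$$|G(y+c'xv)|\ge|G(y)|+c'x\|\nabla G(y)\|-C(c'x)^2\ge c'x(c_0-Cc').$$

Take $c'$ small and use continuity. ∎

*Proof of Theorem 3.* Fix $\varepsilon\in(0,1]$. Let $(a_n)$ be the sequence chosen in episode $t$, and let $(x_n)$ be a hallucinated trajectory for it with return at least $\tilde J_t(\pi_t)-\varepsilon$. Put $\varepsilon_n=\varepsilon\beta^{n-n_0}$. We construct a second hallucinated trajectory $y_0,\dots,y_{n_0}$, under the same actions, with

$$\|y_n-x_n\|\le C\varepsilon_n,\qquad\inf_a\sigma(y_n,a)\ge c\varepsilon_n.\tag{9}$$

Take $y_0=s_0$. Inserting $k(z,\cdot)$ in (1) gives $\sigma\ge(1+Nt)^{-1/2}\ge c\beta^{-n_0}$ everywhere, so (9) holds for $n=0$.

Suppose that (9) holds for some $n<n_0$. At $(y_n,a_n)$, use the hallucinated control that led from $x_n$ to $x_{n+1}$. This gives a point of $\mathcal B(y_n,a_n)$ within $C\beta\varepsilon_n=C\varepsilon_{n+1}$ of $x_{n+1}$. By (9), the box contains a cube of side $c\varepsilon_{n+1}\le1$ that includes this point. Lemma 5 supplies a point $y_{n+1}$ of that cube that satisfies (9). The constants change only $n_0$ times, and they do not depend on $t$ or $\varepsilon$.

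By Lemma 5 and continuity, there is an open ball $O$, independent of $t$, on which $r_{\rm state}\ge\sup r_{\rm state}-\varepsilon$ and $\inf_O\ell>0$. Also $\sigma(y_{n_0},0)\ge c\varepsilon$. Since $\mu$ is bounded and $\beta\to\infty$, for large $t$ the box $\mathcal B(y,0)$ contains $O$ for $y=y_{n_0}$ and for every $y\in O$.

We can therefore play zero from step $n_0$ on and place $y_{n_0+1},\dots,y_N$ in $O$. Each state after $y_0$ is chosen from an open set, so all states can be taken distinct. A single $\tilde f\in\mathcal M_{t-1}$ then realizes the trajectory.

Compared with $(x_n)$, this trajectory loses at most $C\varepsilon$ in state rewards and saves $\rho\sum_{n\ge n_0}c_{\rm act}(a_n)$ in action costs. Because $\pi_t$ maximizes $\tilde J_t$,

$$\rho\sum_{n=n_0}^Nc_{\rm act}(a_{n,t})\le C\varepsilon\qquad\text{for all large }t.$$

Since $\varepsilon$ is arbitrary, these costs tend to zero. The function $c_{\rm act}$ is continuous on the compact set $\mathcal A$ and vanishes only at zero, so $a_{n,t}\to0$ for $n\ge n_0$. The regret bound follows because $J(f,\cdot)$ is uniformly continuous on $\mathcal A^{N+1}$. ∎
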